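# Recession data and the operating points of diode circuits: an exact criterion and a universality theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear variational inequalities whose convex term $\Phi$ is a sum of functions of one variable, as in circuits with two-terminal devices. We ask for which matrices the two cones $D(\Phi)_\infty$ and $D(\Phi_\infty)$ guarantee a solution for every right-hand side. When $D(\Phi_\infty)=\{0\}$, the answer is a semimonotonicity condition. In general there is no comparable answer. Fix a sufficiently large number of diodes, three of which have the recession cones of the ideal diode, and allow arbitrary real matrices. Then the question is undecidable for integer matrices. If one further diode has the recession cones of the exponential diode, the matrices with guaranteed solvability form a complete coanalytic set, which is not Borel. More precisely, the subsets of $[0,1]$ on which solvability is guaranteed, as one gain varies in such a circuit with otherwise integer coefficients, are exactly the effectively coanalytic sets.

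## 1 Introduction

This paper concerns the variational inequality $\mathbf{VI}(M,q,\Phi)$: Find $x\in\mathbb R^n$ such that

$$\langle Mx+q,v-x\rangle+\Phi(v)-\Phi(x)\ge 0,\quad\forall v\in\mathbb R^n,\tag{1}$$

where $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and

$$\Phi(x)=\varphi_1(x_1)+\dots+\varphi_n(x_n),\tag{2}$$

each $\varphi_i$ being proper, convex and lower semicontinuous. In electronics, $\partial\varphi_i$ is the ampere-volt characteristic of a device, $M$ describes the resistors and amplifiers, and $q$ the sources.

Addi, Brogliato and Goeleven [1] showed that existence can often be deduced from the two cones $K=D(\Phi)_\infty$ and $L=D(\Phi_\infty)$ alone. By their asymptotic continuation principle, stated for $\Phi$ with closed domain, (1) is solvable for every $q$ if the semi-complementarity problem

$$z\in K,\qquad Nz\in L^*,\qquad\langle Nz,z\rangle\le0\tag{3}$$

has only the zero solution for every $N$ on the segment from $I$ to $M$. Results of this form are useful because a characteristic is never known exactly. The condition is only sufficient, and the problem behind it is to describe the set

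$$\mathbf U(K,L)=\{M:\ \text{(1) is solvable for all }q\text{ and all }\Phi\text{ as in (2) with cones }K,L\}.$$

There is a classical model for such a description. Sandberg and Willson [12] proved that a unique solution exists for all sources and all characteristics that are increasing homeomorphisms of $\mathbb R$ if and only if $M$ is a $P_0$-matrix. When every device is exactly an ideal diode, the matrices giving existence for all $q$ are the $Q$-matrices. Degree theory provides sufficient conditions for this property [6], and there is an algorithm that recognizes it [10]. One may therefore expect a finite test for $\mathbf U(K,L)$.

The first contribution of this paper is such a test when $L=\{0\}$ (Theorem 1). It extends to circuits that also contain Zener diodes, provided that the corresponding principal block of $M$ is invertible (Corollary 1).

The second and main contribution is that, in general, $\mathbf U(K,L)$ is as complicated as its definition allows (Theorem 2 and Corollary 2). Suppose that the circuit contains at least $n_0$ diodes, where $n_0$ is an absolute constant. Suppose also that three devices have the recession cones of the ideal diode, or that two have those of the ideal Zener diode. Then:

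- No algorithm recognizes the integer matrices in $\mathbf U(K,L)$, although $n$, $K$ and $L$ are fixed.
- If one device has the recession cones of the exponential diode, $\mathbf U(K,L)$ is complete coanalytic. No countable family of Borel conditions on $M$ then describes it, whether they involve minors, semi-complementarity problems or topological degrees.

Both facts come from a universality theorem for circuits with one variable gain. No symmetry or positivity is imposed on $M$ in these statements.

The proof starts from the observation that diodes in parallel divide a current in proportions that recession data do not determine. Such a bank can store an infinite table. We build a circuit that has an operating point unless its tables describe an infinite computation. Several ideas are borrowed. The simulation of counter machines by piecewise linear dynamics is well known (see e.g. [2]). The passage from recurrent computations to analytic sets follows Harel [7]. The comparison of separate copies of a table resembles the consistency test of multi-prover protocols [5]. What is new is that the mere absence of an operating point enforces such a verification, although every nonlinear device, including those doing the verifying, is unknown and chosen independently of the others.

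## 2 Mathematical Tools

We write $r_+=\max\{r,0\}$. The symbols $\|\cdot\|$ and $\|\cdot\|_\infty$ denote the euclidean and maximum norms, and $\Psi_C$ is the indicator function of a set $C$.

• **[Recession cones]** Let $\Gamma_0$ be the set of proper, convex and lower semicontinuous functions on $\mathbb R$. For $\varphi\in\Gamma_0$ with domain $D(\varphi)$, the recession function is $\varphi_\infty(x)=\lim_{s\to+\infty}\varphi(a+sx)/s$, where $a\in D(\varphi)$. The recession cone of the interval $D(\varphi)$ is denoted by $D(\varphi)_\infty$. Each of the cones $D(\varphi_\infty)\subset D(\varphi)_\infty$ is one of $\{0\},\mathbb R_+,\mathbb R_-,\mathbb R$. For $\Phi$ as in (2), the two cones are the products of those of the $\varphi_i$.

• **[Proximation operator]** Let $P_\varphi=(id+\partial\varphi)^{-1}$. A function $P:\mathbb R\to\mathbb R$ has this form if and only if $P$ and $id-P$ are nondecreasing (see [11, Section 24]). The graph of $\partial\varphi$ is the curve $r\mapsto(P_\varphi(r),r-P_\varphi(r))$. Hence, for $\epsilon=\pm1$,

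$$\begin{aligned}\epsilon\in D(\varphi)_\infty&\iff P_\varphi\text{ is unbounded on }\epsilon\mathbb R_+,\\ \epsilon\in D(\varphi_\infty)&\iff id-P_\varphi\text{ is bounded on }\epsilon\mathbb R_+.\end{aligned}\tag{4}$$

Problem (1) is equivalent to $-(Mx+q)\in\partial\Phi(x)$, and to $x=P_\Phi(x-Mx-q)$, where $P_\Phi$ acts componentwise.

• **[Connected sets]** We use two standard properties.

**P1** (Browder [3]). Let $f$ be continuous on $[a,b]\times[c,d]$, with $f(a,\cdot)\le0\le f(b,\cdot)$. Then the zero set of $f$ contains a connected set meeting both $[a,b]\times\{c\}$ and $[a,b]\times\{d\}$.

**P2.** An upper semicontinuous map with nonempty compact connected values, defined on a connected set, has a connected graph.

• **[Effective sets]** We refer to [9] for these notions. A subset of $[0,1]$ is *effectively open* if it is the trace of the union of a recursive sequence of open intervals, possibly empty, with rational endpoints. A set $E$ of reals, matrices or integer sequences is *effectively coanalytic*, or $\Pi^1_1$, if
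$$x\in E\iff\forall a\in\mathbb N^{\mathbb N}:\ \mathcal A(x,a)$$
for an arithmetical condition $\mathcal A$. Complements of such sets are called $\Sigma^1_1$.

**P3** (Kleene's normal form). If $\mathcal N\subset\mathbb N^{\mathbb N}$ is $\Sigma_1^1$, there is a recursive set $\mathcal T$ of finite sequences of pairs such that
$$m\in\mathcal N\iff\exists a\in\mathbb N^{\mathbb N}\ \forall k:\ ((m_1,a_1),\dots,(m_k,a_k))\in\mathcal T.$$

**P4.** Some $\Pi^1_1$ subset of $[0,1]$ is complete coanalytic, and hence not Borel. Some set of positive integers is $\Pi^1_1$-complete, and hence not arithmetical.

## 3 A Class of Diagonal Variational Inequalities

### 3.1 Recession types

A *type* is a pair $K=\prod K_i$, $L=\prod L_i$, where $L_i\subset K_i$ are closed convex cones of $\mathbb R$. A function (2) has this type if $D(\Phi)_\infty=K$ and $D(\Phi_\infty)=L$. Three kinds of device play a special role.

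| Kind | $K_i$ | $L_i$ | Model in [1, Section 4.1] |
|---|---|---|---|
| ideal | $\mathbb R_+$ | $\mathbb R_+$ | ideal diode |
| exponential | $\mathbb R_+$ | $\{0\}$ | empirical diode |
| Zener | $\mathbb R$ | $\mathbb R$ | practical diode, ideal Zener diode |

We reserve the word *diode* for the first two kinds. By (4), the proximation operator $P$ of a diode is bounded below and tends to $+\infty$ at $+\infty$. For the ideal kind, $P(r)-r_+$ is bounded. The *standard* diodes are given by $P(r)=r_+$ for the ideal kind and $P(r)=r_+/2$ for the exponential kind.

**Proposition 1.** *a) $M\in\mathbf U(K,L)$ if and only if $\mathbf{VI}(M,0,\Phi)$ is solvable for every $\Phi$ of type $(K,L)$.*

*b) $\mathbf U(K,L)$ is invariant under multiplication by positive numbers.*

*c) $\mathrm{diag}(M,I)\in\mathbf U(K\times K',L\times L')$ if and only if $M\in\mathbf U(K,L)$.*

*d) $\mathbf U(K,L)$ is $\Pi^1_1$.*

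**Proof:** Adding a linear form to $\Phi$, or multiplying it by a positive number, preserves its type. This gives a) and b). In c), the problem splits, and its second part is always solved by the proximation operator.

For d), code each $P_{\varphi_i}$ by its values at the rationals. The monotonicity of $P_{\varphi_i}$ and $id-P_{\varphi_i}$ and the conditions (4) are arithmetical in the code. So is solvability, which by compactness means
$$\exists R\in\mathbb N\ \forall k\ge1\ \exists x\in\mathbb Q^n:\quad\|x\|\le R,\quad\|x-P_\Phi(x-Mx)\|<1/k.$$
The definition of $\mathbf U(K,L)$ adds one universal quantifier over codes. □

### 3.2 Semimonotonicity and solvability conditions

Condition (5) below is one of the requirements defining the class $\mathbf{P0}_n$ in [1]. For $K=\mathbb R^n$ it describes the $P_0$-matrices, and for $K=\mathbb R^n_+$ the semimonotone matrices.

**Theorem 1.** *$M\in\mathbf U(K,\{0\})$ if and only if*

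$$(x\in K,\ x\ne0)\ \Longrightarrow\ \exists i:\ x_i\ne0\ \text{ and }\ x_i(Mx)_i\ge0.\tag{5}$$

**Proof:** Assume (5). We use the usual truncation argument. For large $R$, Brouwer's theorem gives a solution $x^R$ of $\mathbf{VI}(M,0,\Phi+\Psi_{[-R,R]^n})$. If $\|x^R\|_\infty<R$, it solves $\mathbf{VI}(M,0,\Phi)$.

Suppose that this never happens. Along some sequence $R\to\infty$, the coordinates in a nonempty set $J$ tend to $\pm\infty$ and the others stay bounded. If $x_i^R\to+\infty$, then $1\in K_i$ and, for fixed $a\in D(\varphi_i)$,
$$-(Mx^R)_i\ge\frac{\varphi_i(x_i^R)-\varphi_i(a)}{x^R_i-a}\longrightarrow(\varphi_i)_\infty(1)=+\infty.$$
The case $x_i^R\to-\infty$ is symmetric. Replace the coordinates of $x^R$ outside $J$ by zero. This changes $Mx^R$ by a bounded amount, so for large $R$ the new vector violates (5).

Conversely, suppose that (5) fails at $z$. After changing the signs of some variables, we may assume $z\ge0$. The principal submatrix of $M$ on the support of $z$ is not semimonotone. Neither is its transpose [4, Section 3.9]. Thus there is $y\ge0$, whose support $J$ is nonempty and contained in that of $z$, such that $(M^Ty)_i<0$ for $i\in J$. For $N>0$ set
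$$\varphi_i(r)=\Psi_{K_i}(r)+\begin{cases}\frac1{2N}r_+^2+\frac N2(-r)_+^2&\text{if }i\in J,\\[2pt] \frac N2r^2&\text{if }i\notin J.\end{cases}$$
Then $\Phi$ has type $(K,\{0\})$. Suppose that $v=y-Mx\in\partial\Phi(x)$. Write $x=x'+x''$, where $x'_i=(x_i)_+$ on $J$ and $x'_i=0$ elsewhere. We have $v_i\le x_i'/N$ on $J$ and $\|x''\|\le\|v\|/N$. For large $N$ it follows that $\|x''\|\le C(\|x'\|+1)/N$. Hence, with $c,C,C'>0$ independent of $N$ and $x$,
$$0=\langle y,Mx+v-y\rangle\le-c\|x'\|-\|y\|^2+\frac{C'}N(\|x'\|+1).$$
This is impossible for large $N$, so $\mathbf{VI}(M,-y,\Phi)$ has no solution. □

**Corollary 1.** *Suppose that $L_i=\mathbb R$ for $i\in Z$ and $L_i=\{0\}$ on the complement $J$ of $Z$. If $M_{ZZ}$ is invertible, then $M\in\mathbf U(K,L)$ if and only if $M_{JJ}-M_{JZ}M_{ZZ}^{-1}M_{ZJ}$ satisfies (5) on $\prod_{i\in J}K_i$.*

**Proof:** The Fenchel transform maps the functions of Zener kind bijectively onto those with bounded domain, whose two cones are $\{0\}$. Take $x_J$ and $-(Mx)_Z$ as unknowns. The new problem falls under Theorem 1, and the $JJ$ block of its matrix is the stated Schur complement. □

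### 3.3 The universality theorem

We make the following assumptions on the type.

**Assumption (H1):** At least three devices are of ideal kind, or at least two are of Zener kind.

**Assumption (H2):** At least one device is of exponential kind.

**Theorem 2 (Universality).** *Let $E\subset[0,1]$ be either a) effectively open, or b) $\Pi^1_1$. There is an integer $n(E)$ with the following property. Let $(K,L)$ be a type with at least $n(E)$ diodes that satisfies (H1) and, in case b), also (H2). Then there are integer matrices $M_0,M_1$, with $\operatorname{rank}M_1\le1$, such that*

$$E=\{\lambda\in[0,1]:\ M_0+\lambda M_1\in\mathbf U(K,L)\}.\tag{6}$$

The proof occupies Sections 4 and 5. Part b) cannot be improved, since every set of the form (6) is $\Pi^1_1$ by Proposition 1 d).

**Corollary 2.** *There is an integer $n_0$ such that the following holds for every type with at least $n_0$ diodes that satisfies (H1).*

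*a) $\mathbf U(K,L)$ is not semialgebraic, and no algorithm decides whether an integer matrix belongs to it.*

*b) If (H2) also holds, then $\mathbf U(K,L)$ is complete coanalytic, hence not Borel, and its integer matrices form a $\Pi^1_1$-complete set.*

**Proof:** a) Let $S$ be a recursively enumerable, nonrecursive set of positive integers. Apply Theorem 2 a) to $E=\bigcup_{k\in S}\,]\frac1{k+1},\frac1k[$. This set has infinitely many components, so it is not semialgebraic. By Proposition 1 b), $k\in S$ if and only if $(2k+1)M_0+2M_1\in\mathbf U(K,L)$.

b) Apply Theorem 2 b) to the subset of $[0,1]$ in P4, and to $\{1/k:k\in S\}$ with $S$ a $\Pi^1_1$-complete set. The upper bounds are given by Proposition 1 d). Only three sets $E$ have been used, and $n_0$ is the largest of their numbers $n(E)$. □

**Example 1.** The set of irrational numbers in $[0,1]$ is $\Pi^1_1$. There is therefore a circuit with one variable gain $\lambda\in[0,1]$ whose recession data guarantee an operating point exactly when $\lambda$ is irrational.

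**Remark 1.** Theorem 2 a) does not rely on irregular characteristics. Let $K=L=\mathbb R^n_+$ and $\lambda\in[0,1]\setminus E$. The proof yields a vector $q$ and smooth, concave, nondecreasing, bounded functions $F_i:\mathbb R_+\to\mathbb R_+$ such that
$$0\le x\ \perp\ (M_0+\lambda M_1)x+q+(F_i(x_i))_{i}\ \ge0$$
has no solution. Replacing $q$ by $\varepsilon q$ and $F_i$ by $\varepsilon F_i(\cdot/\varepsilon)$ makes the $F_i$ uniformly as small as desired.

## 4 Diode Circuits

In this section, $O(1)$ denotes a quantity that is bounded over all states of the circuit. The bound may depend on the chosen characteristics.

### 4.1 Diodes in parallel

A *bank* is a finite set $B$ of diodes in parallel, fed by a voltage $s$ through a unit resistor:

$$s-\sum_{j\in B}x_j\in\partial\varphi_i(x_i),\qquad i\in B.\tag{7}$$

We call $s$ its input. A bank with one diode is a *gate*, and its current is $P(s)$. Different gates always have independent operators $P$. If $a=P(w)$ and $b=P'(-w)$ are the currents of two gates, then

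$$\min\{a,b\}=O(1),\qquad a=(a-b)_++O(1),\qquad a+b=|a-b|+O(1).\tag{8}$$

A *generator* of dimension $d$ and integer gain $\Lambda\ge1$ is a bank of $2d$ diodes, with output $\big(4d\Lambda(x_{2i-1}-x_{2i})\big)_{1\le i\le d}$.

**Proposition 2.** *a) The solution map of (7) is upper semicontinuous in $s$, with nonempty compact convex values. It is bounded on each half-line $s\le\bar s$.*

*b) Let $\gamma:\mathbb R\to\mathbb R^d$ vanish on $\mathbb R_-$ and have $\Lambda$-Lipschitz components. The diodes of a generator of dimension $d$ and gain $\Lambda$ can be chosen, all of ideal kind or all of exponential kind as desired, so that (7) has a unique solution and the output is $\gamma(s)+O(1)$.*

**Proof:** a) The solutions minimize the convex function $\frac12(s-\sum x_j)^2+\sum\varphi_j(x_j)$. It is coercive because the domains are bounded below. The solution map has closed graph. Suppose that $s\le\bar s$ and $x_i\to+\infty$ along a sequence of solutions. The left side of (7) then tends to $-\infty$, whereas $\partial\varphi_i(x_i)$ stays bounded below. This contradiction proves boundedness, and upper semicontinuity follows.

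b) Convolve $\gamma$ with a smooth probability density supported in $[0,1]$. This changes $\gamma$ by a bounded amount, preserves the hypotheses and makes $\gamma''$ bounded. Put $v(s)=s$ for $s\le0$. For $s\ge0$, put $v(s)=s/2$ for the exponential kind and $v(s)=(1-e^{-\beta s})/(2\beta)$, with $\beta>0$, for the ideal kind. Define
$$x_{2i-1}(s)=\frac{s-v(s)}{2d}+\frac{\gamma_i(s)}{8d\Lambda},\qquad x_{2i}(s)=\frac{s-v(s)}{2d}-\frac{\gamma_i(s)}{8d\Lambda}.$$
Each $x_j$ vanishes on $\mathbb R_-$ and satisfies $x_j'\ge1/(8d)$ for $s>0$. The curve $s\mapsto(x_j(s),v(s))$ is therefore the characteristic of a diode of the desired kind.

In any solution of (7), the common voltage equals $v(s')$ for a unique $s'$. Then $x_j=x_j(s')$ for all $j$, and $s=v(s')+\sum x_j(s')=s'$. The output is the smoothed $\gamma(s)$. □

**Remark 2.** For the ideal kind, the forward characteristic just constructed has slope $1/(2x_j'e^{\beta s})$. On $s>0$, the function $x_j''$ is bounded below independently of $\beta$, so $x_j'e^{\beta s}$ increases when $\beta$ is large. The characteristic is then concave. When $K=L=\mathbb R_+^n$, all other diodes chosen below are standard up to a source. This justifies Remark 1.

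### 4.2 Cascades and feedback

A *cascade* is a finite sequence of banks, the input of each being a linear combination of the external inputs and of the currents of earlier banks. A *state* consists of external inputs and currents satisfying all the relations (7). Proposition 2 a) and P2 show that:

- every state of the first few banks extends to a state of the cascade;
- the states over a bounded set of external inputs form a bounded set;
- the states over a connected set of external inputs form a connected set.

The next result converts the absence of an operating point into a bound valid for both signs of the input.

**Proposition 3.** *Let $\mathcal C$ be a cascade with one external input $t\in\mathbb R$ and diodes of prescribed kinds. Let $h$ be a linear combination of its currents. Adjoin either*

*i) three diodes of ideal kind and two diodes of arbitrary kinds, or*

*ii) two devices of Zener kind and six diodes of arbitrary kinds,*

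*and let $(K,L)$ be the resulting type. For the matrix $M$ constructed below, $M\notin\mathbf U(K,L)$ if and only if the diodes of $\mathcal C$ can be chosen so that $h$ is bounded above on the states of $\mathcal C$.*

**Proof:** *Construction.* We produce two signals $z_1,z_2$ and feed $\mathcal C$ with $t=z_1+z_2$. We add two gates and set
$$x'=P'(z_1-z_2),\qquad x''=P''(z_2-z_1),\qquad\theta=h-x'-x''.$$

In case i), we add three gates of ideal kind, $x_a=P_a(-z_1)$, $x_b=P_b(z_2)$ and $x_c=P_c(-z_2)$. We then substitute everywhere

$$z_1=x_b+x_c-2x_a,\qquad z_2=x_b-x_c-\theta.\tag{9}$$

In case ii), let $x_1,x_2$ be the currents of the devices of Zener kind. We add four gates $x_i^\pm=P_i^\pm(\pm x_i)$, put $z_i=x_i^+-x_i^-$, and require

$$(x_2^++x_2^-)-(x_1^++x_1^-)\in\partial\varphi_1(x_1),\qquad-\theta\in\partial\varphi_2(x_2).\tag{10}$$

In both cases each device is subject to one inclusion $-(Mx)_i\in\partial\varphi_i(x_i)$. This defines $M$.

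*Reduction to the plane.* Fix the characteristics, and introduce parameters $(r_1,r_2)\in\mathbb R^2$. In case i), let $z_i=r_i$ and
$$A_1=z_1+2x_a,\qquad A_2=x_b+x_c,\qquad\eta=z_2-x_b+x_c.$$
In case ii), let $x_i=P_{\varphi_i}(r_i)$ and
$$A_1=r_1-x_1+x_1^++x_1^-,\qquad A_2=x_2^++x_2^-,\qquad\eta=r_2-x_2.$$
The quantities $z_i$ and $A_i$ are continuous functions of $r_i$ alone. Moreover $z_i\to\pm\infty$ as $r_i\to\pm\infty$, and $A_i=|z_i|+O(1)$. The function $\eta$ is continuous and bounded. By (9) or (10), the solutions of $\mathbf{VI}(M,0,\Phi)$ correspond to the states over
$$\mathcal Z=\{(r_1,r_2):A_1(r_1)=A_2(r_2)\}$$
at which $W:=\theta+\eta$ vanishes.

*If $h$ is bounded above.* Choose $\varphi_1=\varphi_2=0$ in case ii). Choose all the added diodes standard, except that $P'$ is shifted to $P'(\cdot+\omega)$. Then $x'+x''\ge\omega/2$. For large $\omega$, the function $W$ is negative on all states, and there is no solution.

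*If $h$ is unbounded above.* We show that there is a solution, whatever the added devices are. There is $C$ with $\big||z_1|-|z_2|\big|\le C$ on $\mathcal Z$. Thus each point of $\mathcal Z$ satisfies $|t|\le C$ or $|z_1-z_2|\le C$. Since $h$ is bounded over bounded inputs, we can choose a state $\xi$ of $\mathcal C$ whose input $t^*$ satisfies $|t^*|>C$ and such that

$$h(\xi)>\sup|\eta|+\sup\{x'+x'':|z_1-z_2|\le C\}.\tag{11}$$

The argument that follows is symmetric in the two indices, so suppose $\min A_1\le\min A_2$. Let $\bar r$ minimize $A_1$, and suppose first that $t^*>0$. Given $R$, choose $R'>\bar r$ with $A_1(R')\ge\max_{[-R,R]}A_2$. Apply P1 to $A_1-A_2$ on $[\bar r,R']\times[-R,R]$. We obtain a connected set $\mathcal Z_R\subset\mathcal Z$ containing points $Q_\pm$ with $r_2=\pm R$.

As $R\to\infty$, we have $z_2\to\pm\infty$ at $Q_\pm$. Since $z_1$ is bounded below on $[\bar r,+\infty[$, it tends to $+\infty$ at both points. At $Q_-$ we therefore have $|t|\le C$ for large $R$. There $h$ is bounded while $x'+x''\to+\infty$, so $W<0$ on the states over $Q_-$.

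At $Q_+$ we have $t>t^*$ for large $R$. Hence $\mathcal Z_R$ contains a point where $t=t^*$, and at that point $|z_1-z_2|\le C$. By (11), $W>0$ at the state over this point given by $\xi$. The states over $\mathcal Z_R$ form a connected set, so $W$ vanishes at one of them.

If $t^*<0$, use a rectangle $[-R',\bar r]\times[-R,R]$ and exchange the roles of $Q_+$ and $Q_-$. □

### 4.3 A circuit that verifies infinite sequences

Let $d\ge2$, $e=(0,\dots,0,1)\in\mathbb R^d$ and $\lambda\in[0,1]$. A *rule* is a function $\rho_\lambda(c,c')$ on $\mathbb R^d\times\mathbb R^d$ built from the coordinates and from $\lambda c_1$ by integer linear combinations, maxima and minima. We also require $\rho_\lambda(0,c')\le0$ for all $c'$. A rule is Lipschitz and positively homogeneous.

**Definition 1.** An *orbit* is an infinite sequence $c^0=e,c^1,c^2,\dots$ with $\rho_\lambda(c^j,c^{j+1})\le0$ for all $j$. The rule *has pseudo-orbits* if there is a constant $C$ such that, for arbitrarily large $U$, some infinite sequence satisfies

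$$\|c^0-Ue\|_\infty\le C,\qquad\rho_\lambda(c^j,c^{j+1})\le C\quad(j\ge0).\tag{12}$$

Fix a rule and an integer $\kappa\ge1$. Our cascade will carry scalar signals $t,\sigma,s_0,\dots,s_3$ and vector signals $g^0,\dots,g^3\in\mathbb R^d$. Let $\Sigma$ denote this list together with $\lambda g_1^0$. Put

$$\begin{aligned}
G(g,\sigma)&=\max\{|g_1|,\dots,|g_{d-1}|,\ \sigma-g_d\},\\
H_+&=\max\big\{\sigma-s_0,\ \ \rho_\lambda(g^0,g^1),\ \ \min\{G(g^2,\sigma),G(g^3,\sigma)\}\big\},\\
H_-&=\max_{1\le i\le3}\max\{-t-s_i,\ \|g^i-g^0\|_\infty\},\\
H&=\max\big\{\min\{t,H_+\},\ \min\{-t,H_-\}\big\}.
\end{aligned}\tag{13}$$

One should think of $g^i$ as the entry at address $s_i$ of table $i$. For positive $t$, the test asks that each entry of table 0 have a successor in table 1, and that table 2 or 3 contain large multiples of $e$. For negative $t$, it asks that all entries of tables 1, 2 and 3 occur in table 0.

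Since maxima and minima can be expressed through positive parts, there are integer linear forms $\ell_1,\dots,\ell_{m+1}$ such that

$$y_\nu=\ell_\nu(\Sigma,y_1,\dots,y_{\nu-1})_+\quad(1\le\nu\le m),\qquad H=\ell_{m+1}(\Sigma,y).\tag{14}$$

The cascade $\mathcal C_\lambda$, with external input $t$, consists of the following banks.

1. A *distinguished* gate $\sigma=P_*(t)$.
2. Two generators of dimension $m+4$ and gain $\Lambda$, with inputs $t$ and $-t$. The sum of their outputs is $(s_0,\dots,s_3,w_1,\dots,w_m)$.
3. Four generators of dimension $d$ and gain $4\kappa$, with inputs $s_i$ and outputs $g^i$.
4. For each $\nu$, two gates with inputs $w_\nu$ and $-w_\nu$, and currents $a_\nu$ and $b_\nu$.
5. One gate for each of the $2m+1$ inputs
$$\pm\big(a_\nu-b_\nu-\ell_\nu(\Sigma,a_1,\dots,a_{\nu-1})\big),\qquad\ell_{m+1}(\Sigma,a).\tag{15}$$

Let $h$ be the sum of the currents in item 5. The gain $\Lambda$ depends only on $\kappa$ and the forms $\ell_\nu$, and is fixed in the proof below.

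**Proposition 4.** *a) If $h$ is bounded above for some choice of diodes, then $\rho_\lambda$ has pseudo-orbits.*

*b) Suppose that all diodes other than the distinguished one are of the same kind, and that $\rho_\lambda$ has an orbit $(c^j)$. Suppose further that either $\|c^j\|_\infty\le\kappa2^{-j}$ for all $j$, or the distinguished diode is of exponential kind. Then the diodes can be chosen so that $h$ is bounded above.*

**Proof:** a) Every gate is bounded below and tends to $+\infty$ with its input. Hence all the quantities (15) are bounded above. By (8),
$$a_\nu=\ell_\nu(\Sigma,a_1,\dots,a_{\nu-1})_++O(1).$$
Induction in (14) gives $a_\nu=y_\nu+O(1)$, so $H\le C$ on all states for some $C>0$. Consequently

$$H_+\le C\ \text{ when }t>C,\qquad H_-\le C\ \text{ when }t<-C.\tag{16}$$

Let $\mathcal G_i\subset\mathbb R^d$ be the set of all outputs of generator $i$ of item 3, for all real inputs.

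Fix $i\in\{1,2,3\}$. The states with $t<-C$ form a connected set on which $s_i\ge-t-C$. Thus $s_i$ takes on this set every value above some $\bar s$. In such a state we may replace the currents of generator $i$ by any other solution for the same input and recompute the later gates. Hence every output for an input above $\bar s$ occurs in a state with $t<-C$. By (16), it lies within distance $C$ of $\mathcal G_0$. The remaining outputs form a bounded set by Proposition 2 a). We conclude that

$$\mathcal G_1\cup\mathcal G_2\cup\mathcal G_3\ \text{ lies within a bounded distance of }\mathcal G_0.\tag{17}$$

On the states with $t>C$ we have $s_0\ge\sigma-C$, and $\sigma\to+\infty$ with $t$. The same argument shows that every $g\in\mathcal G_0$ outside a bounded set has a partner $g'\in\mathcal G_1$ with $\rho_\lambda(g,g')\le C$. For $g$ in the bounded set, take any fixed $g'$ and enlarge the constant. Since $\rho_\lambda$ is Lipschitz, (17) gives $C'$ such that

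$$\forall g\in\mathcal G_0\ \ \exists g'\in\mathcal G_0:\quad\rho_\lambda(g,g')\le C'.\tag{18}$$

Finally, for $t>C$, one of $g^2,g^3$ lies within distance $C$ of a vector $Ue$ with $U\ge\sigma-C$. By (17), $\mathcal G_0$ contains points at a bounded distance from $Ue$ for arbitrarily large $U$. Iterating (18) from these points gives (12).

b) *Step 1: the tables.* We choose compact intervals $J_{k,j}\subset[1,+\infty[$, for $k,j\ge0$, with disjoint interiors. If $\|c^j\|_\infty\le\kappa2^{-j}$ for all $j$, take

$$J_{k,j}=4^k\,[\,2-2^{-j},\ 2-2^{-j-1}\,].\tag{19}$$

Otherwise enumerate the pairs $(k,j)$, and place the intervals one after another with gaps of length one, giving $J_{k,j}$ the length $1+2\cdot4^k\|c^j\|_\infty$.

Let $\chi_{k,j}$ be the tent function equal to $0$ at the ends of $J_{k,j}$ and to $1$ at its midpoint. Set $\gamma=4^k\chi_{k,j}\,c^j$ on $J_{k,j}$, and $\gamma=0$ elsewhere. In both cases $\gamma$ has $4\kappa$-Lipschitz components.

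*Step 2: the addresses.* Define continuous functions $\pi_1,\pi_2,\pi_3$ on $\mathbb R_+$, vanishing at $0$, as follows.

- On $J_{k,j}$, the function $\pi_1$ is the increasing affine bijection onto $J_{k,j+1}$.
- For even $k\ge2$, the function $\pi_2$ is constant on $[4^{k-1},4^k]$, equal to the midpoint of $J_{k,0}$. For odd $k\ge1$, the same holds for $\pi_3$.
- Each function is affine on the remaining gaps.

By homogeneity and the inequality $\rho_\lambda(0,\cdot)\le0$, we have for $s\ge1$

$$\rho_\lambda\big(\gamma(s),\gamma(\pi_1(s))\big)\le0,\qquad\min_{i=2,3}G\big(\gamma(\pi_i(s)),s\big)\le0.\tag{20}$$

In case (19), $\pi_1(s)=4^k+s/2$ on $[4^k,2\cdot4^k]$, and the midpoint of $J_{k,0}$ is $\frac54 4^k$. All three functions $\pi_i$ are then $7$-Lipschitz, and we take the distinguished diode standard.

In the other case the $\pi_i$ are only locally Lipschitz. Let $P_*$ vanish on $\mathbb R_-$ and be a piecewise affine increasing bijection of $\mathbb R_+$. Choose its slopes at most $1/2$, and so small that each $\pi_i\circ P_*$ is $1$-Lipschitz. By (4), this defines a diode of exponential kind.

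*Step 3: the remaining diodes.* Define model signals by $\sigma=P_*(t)$, $g^i=\gamma(s_i)$ and
$$(s_0,s_1,s_2,s_3)=\begin{cases}(\sigma,\pi_1(\sigma),\pi_2(\sigma),\pi_3(\sigma))&\text{if }t\ge0,\\(-t,-t,-t,-t)&\text{if }t\le0.\end{cases}$$
For these signals, $H\le0$ when $t\le0$, because $H_-=0$. By (20), $H\le0$ also when $\sigma\ge1$. The remaining values of $t$ form a bounded set, so $H$ is bounded above.

Let $f_\nu(t)$ be the value of $\ell_\nu$ when (14) is evaluated on the model signals. Take the gates of items 4 and 5 standard. Put $w_\nu=f_\nu$ if they are of ideal kind, and $w_\nu=2f_\nu$ otherwise.

The functions $s_i$ and $w_\nu$ vanish at $t=0$. Since $\lambda\in[0,1]$, they have a common integer Lipschitz bound depending only on $\kappa$ and the forms $\ell_\nu$. We take this bound as $\Lambda$.

By Proposition 2 b), the two generators of item 2 can reproduce these functions up to $O(1)$, one on each half-line. The four generators of item 3 can reproduce $\gamma$ up to $O(1)$. As $\gamma$ is Lipschitz, every actual signal differs from its model by $O(1)$. In particular $a_\nu=(f_\nu)_++O(1)$ and $b_\nu=(-f_\nu)_++O(1)$. The quantities (15) are therefore bounded above, and so is $h$. □

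## 5 Counter Machines and Solvability Conditions

It remains to choose the rule. A *machine* has counters $n_1,\dots,n_r\in\mathbb N$, locations $0,\dots,\kappa-1$ and finitely many transitions. A transition leads from a location $p$ to a location $p'$ and adds a vector $\delta\in\{-1,0,1\}^r$ to the counters. It may be taken only when its guards hold. These are chosen among
$$n_i=0,\qquad n_i\ge1,\qquad\lambda n_1\le n_2,\qquad\lambda n_1\ge n_2,$$
and include $n_i\ge1$ whenever $\delta_i=-1$. A run starts at location $0$ with all counters zero, and several transitions may be available at a given step. Such machines compute all recursive functions [8]. They can compare $\lambda$ with a nonnegative rational number by loading its denominator and numerator into $n_1$ and $n_2$.

Fix $\mu\in\{\frac14,2\}$. We represent a configuration $(n,p)$ by a vector $c=(y,l,u)=u\,(n,p,1)$ with $u>0$. To each transition $T$ we associate the relations

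$$u'=\mu u,\qquad l=pu,\qquad l'=\mu p'u,\qquad y'=\mu(y+u\delta),\tag{21}$$

and its guards in the form $y_i=0$, $y_i\ge u$, $\lambda y_1\le y_2$ or $\lambda y_1\ge y_2$. After clearing denominators, write all these relations as inequalities $\ell\le0$, and let $\rho^T$ be the maximum of their left sides. Then

$$\rho_\lambda(c,c')=\min\big\{\|c\|_\infty,\ \min_T\rho^T(c,c')\big\}\tag{22}$$

is a rule.

**Proposition 5.** *Let $E\subset[0,1]$ be effectively open. There are a rule and an integer $\kappa$ with the following properties. If $\lambda\notin E$, there is an orbit with $\|c^j\|_\infty\le\kappa2^{-j}$. If $\lambda\in E$, there are no pseudo-orbits.*

**Proof:** Let $]\alpha_k,\beta_k[$ be the intervals defining $E$. At stage $k$, the machine computes $\alpha_k$ and $\beta_k$. It proceeds to the next stage only if $\lambda\le\alpha_k$ or $\lambda\ge\beta_k$. It has an infinite run if and only if $\lambda\notin E$.

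Take $\mu=\frac14$. An infinite run gives the orbit $c^j=4^{-j}(n(j),p(j),1)$, and
$$\|c^j\|_\infty\le4^{-j}\max\{j,\kappa\}\le\kappa2^{-j}.$$

Conversely, consider sequences (12) with $U\to\infty$. Suppose that, along a subsequence, $c^j/U$ converges to $4^{-j}(n(j),p(j),1)$ for a configuration $(n(j),p(j))$. This holds for $j=0$. Then $\|c^j\|_\infty>C$ for large $U$, so $\rho^T(c^j,c^{j+1})\le C$ for one fixed transition $T$ along a further subsequence. Dividing by $U$ shows that $T$ is available at $(n(j),p(j))$, and that $c^{j+1}/U$ converges to the representation of the next configuration with $u=4^{-j-1}$. Induction produces an infinite run, so $\lambda\notin E$. □

**Proposition 6.** *Let $E\subset[0,1]$ be $\Pi^1_1$. There is a rule that has an orbit if $\lambda\notin E$, and no pseudo-orbits if $\lambda\in E$.*

**Proof:** *The machine.* The set
$$\mathcal N=\{(m_k)_{k\ge1}:\ \exists\lambda'\in[0,1]\setminus E\ \ \forall k:\ |k\lambda'-m_k|\le2\}$$
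is $\Sigma^1_1$. Let $\mathcal T$ be given by P3. Some transitions of the machine will be *marked*, including the first one. At stage $k$, the machine does the following.

- It guesses $m_k$ and $a_k$ by loops that may either increment a counter or exit.
- It checks that $m_k\le k\lambda\le m_k+1$.
- It checks that the list of pairs guessed so far belongs to $\mathcal T$.
- It passes to the next stage by a marked transition.

If a check fails, the run stops.

If $\lambda\notin E$, the choice $m_k=\lfloor k\lambda\rfloor$ leads to a run with infinitely many marks. Conversely, suppose that there is a run with infinitely many marks in which the guards involving $\lambda$ hold only up to an additive error $1$. Then $(m_k)\in\mathcal N$ and $|k\lambda-m_k|\le2$ for all $k$. The number $\lambda'$ in the definition of $\mathcal N$ must equal $\lambda$, so $\lambda\notin E$.

*The rule.* Take $\mu=2$ and add a clock coordinate, so that $c=(y,l,b,u)$. To the relations (21) add $b\ge0$ for every transition, and

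$$b'=2(b-u)\tag{23}$$

for every unmarked transition. Define $\rho_\lambda$ by (22).

Given a run with infinitely many marks, let $N(j)$ be the number of unmarked transitions from configuration $j$ until the next marked one. Then $N(0)=0$, and $c^j=2^j(n(j),p(j),N(j),1)$ is an orbit.

*Pseudo-orbits.* Let $c^j=(y^j,l^j,b^j,u^j)$ satisfy (12), with $U$ large compared with $\kappa C$. If $u^j>C$, then (22) provides a transition $T_j$ whose relations hold up to $C$. In particular $u^{j+1}\ge2u^j-C>C$. Since $u^0>C$, the transition $T_j$ is defined for every $j$.

Put $\hat c^j=2^{-j}c^j$. We have $|\hat u^{j+1}-\hat u^j|\le C2^{-j-1}$, so $\hat u^j$ has a limit $\bar u$ with
$$|\hat u^j-\bar u|\le C2^{-j},\qquad\bar u\ge U-2C.$$
Let $n(j)$ be the sum of the increments $\delta$ of $T_0,\dots,T_{j-1}$. Summing the errors in the last relation of (21) gives, uniformly in $j$,

$$\|\hat y^j-\bar u\,n(j)\|_\infty\le C+\sum_{i\ge0}\big(C2^{-i}+C2^{-i-1}\big)=4C.\tag{24}$$

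Let $p_j$ and $p'_j$ be the source and target of $T_j$. The relations for $l$ and $l'$ show that $\bar u\,p_0$ and $\bar u\,|p'_j-p_{j+1}|$ are at most $2(\kappa+1)C$. Since $\bar u$ is large, $p_0=0$ and $p_j'=p_{j+1}$.

By (24), each guard of $T_j$ holds at $n(j)$ up to an error $9C/\bar u<1$. The guards without $\lambda$ concern integers, so they hold exactly. Thus $(T_j)$ is a run in which only the guards involving $\lambda$ may fail, and by less than $1$.

Suppose that it has finitely many marks. By (23), $\hat b^{j+1}\le\hat b^j-\bar u+2C$ for all large $j$. Then $\hat b^j\to-\infty$, which contradicts $\hat b^j\ge-C$. There are therefore infinitely many marks, and $\lambda\notin E$. □

**Proof of Theorem 2:** In case a), take the rule and the integer $\kappa$ of Proposition 5. In case b), take the rule of Proposition 6 and any $\kappa\ge1$. Form the cascade $\mathcal C_\lambda$, let $N$ be the number of its diodes other than the distinguished one, and put $n(E)=2N+10$.

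Given the type $(K,L)$, set aside the three or two devices provided by (H1). Next set aside a distinguished diode, of exponential kind in case b), and the two or six further diodes required in Proposition 3. At least $2N$ diodes remain, so $N$ of them are of the same kind. Use these for $\mathcal C_\lambda$. Close the loop as in Proposition 3, and complete the matrix by an identity block on the unused devices.

All coefficients are integers, apart from $\lambda$. This parameter multiplies the single signal $g^0_1$, and only in the inputs (15). Hence the matrix is $M_0+\lambda M_1$, with $M_0,M_1$ integer and $\operatorname{rank}M_1\le1$.

If $\lambda\notin E$, there is an orbit to which Proposition 4 b) applies. Thus $h$ is bounded above for some choice of diodes. By Propositions 3 and 1 c), $M_0+\lambda M_1\notin\mathbf U(K,L)$.

If $\lambda\in E$, there are no pseudo-orbits. By Proposition 4 a), $h$ is unbounded above for every choice of diodes. The same two propositions give $M_0+\lambda M_1\in\mathbf U(K,L)$. □

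## 6 Conclusions

We have examined how much the two cones of the semi-complementarity problem say about existence for circuits with two-terminal devices. When $D(\Phi_\infty)=\{0\}$, they guarantee a solution exactly under the sign condition (5). With sufficiently many diodes, three devices of ideal kind or two of Zener kind make the corresponding question undecidable at a fixed size. One diode of exponential kind then raises it to the level of complete coanalytic sets. In that setting, sufficient conditions such as those of [1] cannot be refined into an exact Borel criterion.

Several cases are not covered. We have not determined the least value of $n_0$, nor treated circuits with only one or two diodes of ideal kind and fewer than two devices of Zener kind. Theorem 2 makes no claim about the restriction to symmetric matrices, to matrices for which (3) with $N=M$ has only the zero solution, or to piecewise linear characteristics with finitely many breakpoints.
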